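# Competitive Limits of Monitoring Drifting Users in Negative Feedback Systems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A negative feedback system accepts, rejects or manually tests each abuse report it receives. Sandler and Muthukrishnan gave a monitor that makes at most $\varepsilon N$ expected errors on $N$ reports from any user. On a user with a constant error probability, it tests at most about four times as often as necessary. They asked how a monitor compares with the optimum that knows a *changing* error probability and respects the error bound on every prefix.

We answer this for error probabilities that are fixed in advance and have bounded total variation. We let the monitor make $\alpha\varepsilon N$ expected errors against any user, and find the best ratio $c$ between its tests and those of the optimum, up to $o(N)$ tests.

- With one error budget, we determine the achievable pairs $(\alpha,c)$, $c\ge1$, exactly. For a monitor that only tests or accepts, the best ratio at $\alpha=1$ is $1/\varepsilon$.
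- For fixed $\alpha\ge1$ and $\varepsilon\to0$, the best ratio with one budget is $\Theta(\varepsilon^{-1/\lfloor\alpha\rfloor})$. A constant ratio needs $\alpha=\Theta(\log(1/\varepsilon))$. We find both leading constants.
- With equal separate budgets for the two kinds of error, no finite ratio is possible until $\alpha$ reaches $3/2-O(\sqrt\varepsilon)$, and $\alpha=3/2$ suffices.

**Keywords:** Negative Feedback Systems, Competitive Analysis, Lower Bounds

## 1. INTRODUCTION

Sites that host user content depend on readers to flag abuse. Some flags are wrong, and checking one takes human time. A site therefore tolerates a small rate of wrong decisions and checks as few flags as it can. Sandler and Muthukrishnan [9] formalized this problem. Their Adaptive Probabilistic Testing algorithm (APT) is safe against adversarial users and economical on users whose reliability is constant.

Reliability does change, however. An experiment in [9] shows APT following the testing rate that suits the user's current behavior. The concluding section of [9] proposes a stronger comparison: with the best algorithm that knows the changing user and keeps its errors bounded on every prefix. That algorithm can save its error allowance and spend it where it avoids the most tests.

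We show that the factor 4 does not survive this comparison, for any monitor, and we determine what replaces it.

### 1.1 Our Formulation

A user submits flags $x_1,x_2,\ldots\in\{0,1\}$, where $x_i=1$ means that flag $i$ is false. A randomized *monitor* accepts, rejects or tests each flag, and learns $x_i$ only by testing. Accepting a false flag is a false positive, and rejecting a true flag is a false negative. Three ways of counting errors appear in [9].

- **Test-accept.** Rejection is forbidden and false positives are counted. We put $h=1$.
- **Pooled.** Both kinds of error go into one count. We put $h=1/2$.
- **Separate.** Each kind has its own count.

Each count $\ell$ has a budget $\varepsilon_\ell\in(0,1)$. All budgets equal $\varepsilon$ unless stated otherwise. A monitor is *$\alpha$-safe* if each count after $n$ flags has expectation at most $\alpha\varepsilon_\ell n$. This must hold for every $n$ and every user, including users who react to the monitor's past actions.

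A *drifting user* is a fixed sequence of rates $p=(p_i)$ in $[0,1]$. Its flags are independent, with $\Pr[x_i=1]=p_i$. Its *variation* is $V_N(p)=\sum_{i<N}|p_{i+1}-p_i|$.

A *plan* gives probabilities $a_i,r_i\ge0$ of accepting and rejecting flag $i$, with $a_i+r_i\le1$. Its *cost* is $\sum_i(1-a_i-r_i)$. The *load* $\ell(a,r;p)$ of a step is its expected contribution to count $\ell$. This is $ap$ for false positives, $r(1-p)$ for false negatives, and their sum for the pooled count.

A plan is *feasible* if each load, summed over any prefix of length $n$, is at most $\varepsilon_\ell n$. Let $\mathrm{OPT}(p,N)$ be the least cost of a feasible plan for $N$ flags. The action on flag $i$ is independent of $x_i$, so this is also the least expected number of tests of any algorithm that knows $p$ and meets the budgets in expectation on every prefix.

A monitor is *$c$-competitive*, for $c\ge1$, if its expected number of tests satisfies
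$$t(p,N)\le c\cdot\mathrm{OPT}(p,N)+o(N)$$
uniformly over $V_N(p)\le V$, for each fixed $V$. The pair $(\alpha,c)$ is *achievable* if one monitor is both $\alpha$-safe and $c$-competitive. Let $c^*(\alpha,\varepsilon)$ and $\alpha^*(c,\varepsilon)$ be the corresponding infima.

### 1.2 Our Contributions

A *chain* is a finite sequence $h\ge s_1>\cdots>s_k>\varepsilon$. Its *value* is $D_k$, where
$$D_1=1,\qquad D_j=1+\Bigl(1-\frac{\varepsilon}{s_j}\Bigr)\Bigl(D_{j-1}-c\,\frac{s_j}{s_{j-1}}\Bigr).\tag{1}$$
Let $\Phi_h(c,\varepsilon)$ be the supremum of the values of all chains. Also put
$$\kappa(c)=\sup_{z>0}\frac{1-ce^{-z}}{z},$$
so that $\kappa(1)=1$ and $\kappa(4)\approx0.27$.

- *[One budget]* Under the test-accept and pooled rules, with $\varepsilon<h$, the pair $(\alpha,c)$ is achievable **if and only if** $\alpha\ge\Phi_h(c,\varepsilon)$ (Theorem 4.2). In particular $c^*(1,\varepsilon)=h/\varepsilon$. As $\varepsilon\to0$ with $\alpha\ge1$ or $c\ge1$ fixed,
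$$c^*(\alpha,\varepsilon)\sim C_\alpha\,(h/\varepsilon)^{1/\lfloor\alpha\rfloor},\qquad \alpha^*(c,\varepsilon)\sim\kappa(c)\ln(1/\varepsilon),$$
for an explicit $C_\alpha>0$ (Corollary 4.3).

- *[Separate budgets]* At $\alpha=1$, a finite ratio is possible if and only if $\sqrt{\varepsilon_1}+\sqrt{\varepsilon_2}\ge1$ (Theorem 4.4). For equal budgets and $\varepsilon\to0$, the least $\alpha$ that permits a finite ratio tends to $3/2$. For an integer $k\ge1$ and fixed $\alpha\in(k+\frac12,k+\frac32)$, the best ratio is $\Theta(\varepsilon^{-1/k})$ (Theorem 4.6).

- *[APT]* The test-accept version of APT has no finite ratio, even when run with any larger budget below 1 (Proposition 4.7).

At the level $\varepsilon=0.1$ used in the experiments of [9], and with $\alpha=1$, the best ratios under the three rules are $10$, $5$ and $\infty$.

The lower bounds use only users of variation at most 2, and they hold even if the monitor is told the current rate. The upper bounds have additive term $O((1+V_N)N^{3/4})$ and need no knowledge of $p$, $N$ or $V_N$.

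### 1.3 Related Work and Technical Overview

We know of no earlier bounds for the comparison proposed in [9]. Kiyani et al. [7] control both kinds of error on arbitrary streams with accept, reject and verify actions. Their online theorem bounds errors, while their optimality results concern a fixed distribution. Gangrade et al. [6] study the same feedback, but compete with a fixed error-free classifier.

When rates are revealed as they arrive, the one-budget problem is an online fractional knapsack with growing capacity. Zhou et al. [11] obtain a logarithmic ratio for online knapsack, and Yang et al. [10] treat replenishable budgets. Such guarantees concern what is packed, which here means the untested flags. They give no ratio for the tests, whose optimum may be zero. Blum et al. [3] and Alon et al. [1] do minimize what is left out, but they allow earlier decisions to be revoked.

Several ingredients are borrowed. Increasingly attractive batches are the usual hard input for online knapsack [11], and a logarithmic order for $\alpha^*$ is what that literature suggests. Acting so as to maintain a target ratio comes from one-way trading [5] and CR-Pursuit [8]. The squared weights in Algorithm 2, with their factor $3/2$, come from the scheduling mechanism of Christodoulou et al. [4]. The importance-weighted error estimate is from [9], and measuring drift by variation follows Besbes et al. [2].

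The main new step is an exact accounting of errors. We treat the optimum's budget as divisible tokens and follow each token as the optimum reassigns it. The errors charged to a token obey recursion (1), and every chain can be realized by a user. This makes the two bounds coincide.

## 2. ALGORITHM AND INTUITION

Suppose a user is flawless for a long time and then has a short bad stretch, which the saved budget just covers. The optimum so far makes no tests, so a competitive monitor must spend that much budget too. Now let a longer, milder stretch follow. In hindsight, the optimum tests the short stretch and spends its savings on the long one. The monitor must either test much of the long stretch or spend the same budget a second time. Repeating this explains why the integer part of $\alpha$ matters.

We first assume that rates are revealed. An *$(\alpha,c)$-planner* receives arbitrary rates $q_1,q_2,\ldots$ and outputs $(a_i,r_i)$ on seeing $q_i$. On every prefix of length $n$, its loads must be at most $\alpha\varepsilon_\ell n$ and its cost at most $c\cdot\mathrm{OPT}(q,n)$.

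Our planners are built from the following problem. *Items* $(w_i,s_i)\in[0,1]^2$ arrive, each with a weight and a size. A *schedule* leaves an amount $v_i\in[0,w_i]$ untested, at load $s_iv_i$ and cost $w_i-v_i$. It is *$b$-feasible* if its load on every prefix of length $n$ is at most $bn$. Below, integrals over tokens are with respect to mass, and $1/\infty=0$.

**Algorithm 1: Token Algorithm** (parameters $b>0$, $c\ge1$)

For each item $(w_i,s_i)$:

1. Create new tokens of mass $b$ with label $\infty$.
2. If $w_is_i=0$, put $z_i=0$ and go to step 5.
3. Take tokens with label greater than $s_i$, until mass $w_is_i$ is taken or none remain. Take the new tokens first, then the others in decreasing order of label. Let $S_i$ be the set taken, $\theta$ its labels, and $d_i=w_is_i-|S_i|$ the shortfall.
4. Put $z_i=d_i/s_i+\int_{S_i}1/\theta$. Then relabel $S_i$ with $s_i$.
5. Output $v_i=(w_i-cz_i)^+$.

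For one budget, use $b=\varepsilon$ and $w_i=1$. Under the test-accept rule, put $s_i=q_i$ and accept with probability $v_i$. Under the pooled rule, put $s_i=\min(q_i,1-q_i)$ and, with probability $v_i$, take the action less likely to be wrong. In both cases OPT is the least cost of an $\varepsilon$-feasible schedule.

**Separate budgets.** Here we divide each flag among four copies of Algorithm 1. Let $f(q)=(1-q)^2/(q^2+(1-q)^2)$.

**Algorithm 2: Planner for Separate Budgets** (parameters $c\ge1$, $0\le\delta<1/2$)

On rate $q$, give each copy its item below if its condition holds, and the item $(0,0)$ otherwise. Add the outputs to form $(a,r)$.

| Condition | Item | $b$ | Output added to |
|---|---|---|---|
| $q<\delta$ | $(1,q)$ | $\varepsilon/(1-\delta)$ | $a$ |
| $\delta\le q\le1-\delta$ | $(f(q),q)$ | $3\varepsilon/2$ | $a$ |
| $\delta\le q\le1-\delta$ | $(1-f(q),1-q)$ | $3\varepsilon/2$ | $r$ |
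| $q>1-\delta$ | $(1,1-q)$ | $\varepsilon/(1-\delta)$ | $r$ |

**Unknown rates.** The monitor feeds estimated rates to a planner. It also keeps a ledger for each error count, and pauses the planner whenever a ledger nears its limit.

**Algorithm 3: Monitor** (given an $(\alpha,c)$-planner and $0<g\le1/4$)

Let $\gamma_i=i^{-g}$ and $m_i=\lfloor i^{3g}\rfloor$. Start every ledger $L_\ell$ at 0. For each flag $i$:

1. Draw an independent bit $\xi_i$ with mean $\gamma_i$.
2. If $L_\ell+1/\gamma_i>\alpha\varepsilon_\ell i$ for some $\ell$, test the flag and skip steps 3 and 4. Call this step *forced*, and put $a_i=r_i=0$.
3. Obtain $(a_i,r_i)$ by giving the planner the rate
$$q_i=\min\Bigl\{1,\ \frac1{m_i}\sum_{j=i-m_i}^{i-1}\frac{\xi_jx_j}{\gamma_j}\Bigr\}\qquad(q_1=0).$$
4. If $\xi_i=1$, test the flag and add $\ell(a_i,r_i;x_i)/\gamma_i$ to each $L_\ell$. Otherwise accept, reject or test with probabilities $a_i$, $r_i$ and $1-a_i-r_i$.

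Every flag with $\xi_j=1$ is tested, so $q_i$ can be computed.

## 3. ANALYSIS

We prove safety first, then analyze the planners, and then bound the tests on drifting users.

### 3.1 Adversarial Users

**THEOREM 3.1.** *Algorithm 3 is $\alpha$-safe.*

*Proof.* Loads lie in $[0,1]$, so step 2 ensures $L_\ell\le\alpha\varepsilon_\ell i$ after every flag $i$. Condition on the past and on $x_i$. The expected increase of $L_\ell$ is $\ell(a_i,r_i;x_i)$, and the expected increase of count $\ell$ is $1-\gamma_i$ times that. Summing over $i$ proves the claim. ∎

### 3.2 Known Rates

**LEMMA 3.2.** *On every prefix, the cost of Algorithm 1 is at most $c$ times the cost of any $b$-feasible schedule.*

*Proof.* The algorithm's cost is at most $c\sum z_i$. Let $H_i(y)$ be the mass of tokens with label at most $y$ after step $i$. If $y<s_i$, then $H_i(y)=H_{i-1}(y)$. If $y\ge s_i$, then tokens labeled above $y$ are taken first, so
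$$H_i(y)=\min\{H_{i-1}(y)+w_is_i,\ bi\}.$$
By induction, every $b$-feasible schedule $v'$ satisfies
$$\sum_{i\le n,\ s_i\le y}s_iv'_i\le H_n(y).$$
Integrate against $dy/y^2$ over $(0,\infty)$. The left side becomes $\sum_{s_i>0}v'_i$. The right side becomes the integral of $1/\text{label}$ over all tokens. A step with $s_i>0$ raises that integral by
$$|S_i|/s_i-\int_{S_i}1/\theta=w_i-z_i.$$
Hence $\sum z_i\le\sum(w_i-v'_i)$. ∎

Since $c\ge1$, the load of step $i$ satisfies
$$s_iv_i=\Bigl(\int_{S_i}\Bigl(1-\frac{cs_i}{\theta}\Bigr)-(c-1)d_i\Bigr)^+\le\Bigl(\int_{S_i}\Bigl(1-\frac{cs_i}{\theta}\Bigr)\Bigr)^+.\tag{2}$$

We first draw a coarse conclusion. For $K\ge1$ let
$$\Psi(c,K)=1+\sup\sum_{j=2}^k(1-cs_j/s_{j-1})^+,$$
where the supremum is over $s_1>\cdots>s_k>0$ with $s_1/s_k\le K$. Each term is at most $\kappa(c)\ln(s_{j-1}/s_j)$. Each term is also at most 1, and is positive only if $s_{j-1}/s_j>c$. Therefore
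$$\Psi(c,K)\le1+\kappa(c)\ln K,\qquad \Psi(c,K)\le m\ \text{ if }K\le c^m,\ m\in\{1,2,\ldots\}.\tag{3}$$
Recursion (1) gives $D_j\le\max\{1,\ D_{j-1}+1-cs_j/s_{j-1}\}$, so
$$\Phi_h(c,\varepsilon)\le\Psi(c,h/\varepsilon)<\infty.\tag{4}$$

**LEMMA 3.3.** *If all sizes greater than $b$ lie within a factor $K$ of one another, the load of Algorithm 1 on $n$ items is at most $\Psi(c,K)\,bn$.*

*Proof.* By (2), it suffices to charge $(1-cs/\theta)^+$ per unit mass whenever a label changes from $\theta$ to $s$. The first charge to a token is 1. An item of size at most $b$ takes only new tokens. So if a token is taken more than once, all its labels exceed $b$. Its total charge is thus at most $\Psi(c,K)$. The total mass is $bn$. ∎

The exact bound also uses the fact that each item brings new tokens, over which its load can be spread.

**LEMMA 3.4.** *If $b=\varepsilon<h$, all weights are 1 and all sizes are at most $h$, the load of Algorithm 1 on $n$ items is at most $\Phi_h(c,\varepsilon)\,\varepsilon n$.*

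*Proof.* Put $F(\infty)=0$, and $F(s)=1$ for $s\le\varepsilon$. For $\varepsilon<s\le h$, let $F(s)$ be the supremum of the values of chains ending at $s$. Then $1\le F\le\Phi_h(c,\varepsilon)$ on finite labels.

Let $\varepsilon<s<\theta$, where $\theta$ is a possible label, and put $\rho=1-\varepsilon/s$. We claim that
$$\rho F(\theta)+(1-\rho cs/\theta)^+\le F(s).\tag{5}$$
For $\theta=\infty$ this says $1\le F(s)$. For finite $\theta$, appending $s$ to chains ending at $\theta$ gives
$$\rho F(\theta)+1-\rho cs/\theta\le F(s).$$
It remains to show $\rho F(\theta)\le F(s)$. Take a chain ending at $\theta$, with value $D$. If $D\le1$, then $\rho D\le1\le F(s)$. Otherwise $D=1+(1-\varepsilon/\theta)X$, where $X>0$ is the last bracket in (1). Replacing $\theta$ by $s$ increases that bracket, so the new chain has value at least $1+\rho X\ge\rho D$. This proves (5).

Let the potential be the integral of $F(\text{label})$ over all tokens. After $n$ steps it is at most $\Phi_h(c,\varepsilon)\varepsilon n$. We show that the load of each step is at most the increase in potential.

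An item of size $s\le\varepsilon$ has load $s$ and raises the potential by $s$.

An item of size $s>\varepsilon$ takes all the new tokens and a set $S$ of older tokens. Let $m=|S|$, so the shortfall is $d=s-\varepsilon-m$. Then
$$\varepsilon+m=\frac{\varepsilon d}{s-\varepsilon}+\frac m\rho.$$
By (2), this identity, (5) and $F(s)\ge1$, the load is at most
$$\begin{aligned}
\Bigl(\varepsilon+m-\int_S\frac{cs}\theta\Bigr)^+
&\le\frac{\varepsilon d}{s-\varepsilon}+\int_S\Bigl(\frac1\rho-\frac{cs}\theta\Bigr)^+\\
&\le\frac{\varepsilon d}{s-\varepsilon}+\frac m\rho F(s)-\int_SF(\theta)\\
&\le(\varepsilon+m)F(s)-\int_SF(\theta).
\end{aligned}$$
The last expression is the increase in potential. ∎

**LEMMA 3.5.** *Algorithm 2 is an $(\alpha,c)$-planner for the separate rule, with*
$$\alpha=\tfrac32\Psi(c,1/\varepsilon)\quad\text{if }\delta=0,\qquad
\alpha=\tfrac32\Psi(c,1/\delta)+\frac{\Psi(c,\delta/\varepsilon)}{1-\delta}\quad\text{if }\varepsilon\le\delta<\tfrac12.$$

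*Proof.* Take an optimal plan $(a_i,r_i)$ for a prefix, and give each copy the schedule $v'_i=w_i(a_i+r_i)$. The four weights of a flag sum to 1, so the four costs sum to OPT.

Each schedule is $b$-feasible for its copy. For the first copy, $q<\delta$ gives
$$q(a+r)\le aq+\tfrac{\delta}{1-\delta}\,r(1-q).$$
For the second, $qf(q)\le\min\{q,(1-q)/2\}$ gives
$$qf(q)(a+r)\le aq+\tfrac12\,r(1-q).$$
The other two copies are symmetric. Lemma 3.2 now bounds the cost, and Lemma 3.3 bounds the loads. ∎

### 3.3 Drifting Users

In this subsection the budgets may be unequal.

**LEMMA 3.6.** *If a plan has load at most $\varepsilon_\ell n+E_\ell$ on every prefix of length $n$, where $E_\ell\ge0$, then some feasible plan costs at most $\sum_\ell E_\ell/\varepsilon_\ell$ more.*

*Proof.* Treat the counts in turn. Going forward in time, multiply $(a_i,r_i)$ by the largest $\varphi_i\in[0,1]$ that keeps the cumulative load at most $\varepsilon_\ell i$. If $\varphi_i<1$, this constraint is tight, so the unscaled load of step $i$ exceeds $\varepsilon_\ell$. Tightness at the last such step shows that the total load removed is at most $E_\ell$. Hence $\sum(1-\varphi_i)\le E_\ell/\varepsilon_\ell$. Scaling down increases no load. ∎

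**THEOREM 3.7.** *Algorithm 3, run with an $(\alpha,c)$-planner, satisfies*
$$t(p,N)\le c\cdot\mathrm{OPT}(p,N)+O\bigl(N^{1-g}+V_N(p)N^{3g}\bigr),$$
*where the constant depends only on $\alpha$, $c$ and the budgets. In particular, $(\alpha,c)$ is achievable.*

*Proof.* Let $\Delta=\sum_{i\le N}|q_i-p_i|$. The variables $\xi_jx_j/\gamma_j$ are independent, with means $p_j$ and variances at most $j^g$. So for $i\ge2$, the average defining $q_i$ has variance at most $i^g/m_i\le2i^{-2g}$. Its mean differs from $p_i$ by at most $\sum_{j=i-m_i}^{i-1}|p_{j+1}-p_j|$. Each $j$ occurs in at most $N^{3g}$ of these sums, and truncation at 1 only helps. Thus
$$\mathrm E\,\Delta=O(N^{1-g}+V_N(p)N^{3g}).$$

Write $L_\ell(n)$ for the ledger after flag $n$. The pair $(a_i,r_i)$ is determined before step $i$. So $L_\ell(n)-\sum_{i\le n}\ell(a_i,r_i;p_i)$ is a martingale whose increments have variance at most $N^g$. Let $Z$ be its largest absolute value over $n\le N$ and all $\ell$. Doob's $L^2$ inequality gives $\mathrm EZ=O(N^{(1+g)/2})=O(N^{1-g})$.

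Let $J$ be the number of forced steps up to $N$. If $J>0$, let $\tau$ be the last one. The planner has then received $\tau-J$ rates. Loads are 1-Lipschitz in the rate, so for some $\ell$,
$$\alpha\varepsilon_\ell\tau<L_\ell(\tau-1)+N^g\le\alpha\varepsilon_\ell(\tau-J)+\Delta+Z+N^g.$$
Hence $J=O(\Delta+Z+N^g)$.

Now restrict an optimal plan for $p$ to the unforced steps, and evaluate it at the rates $q_i$. Its load on the first $n$ of these steps is at most $\varepsilon_\ell(n+J)+\Delta$. By Lemma 3.6, the optimum for the planner's input is at most $\mathrm{OPT}(p,N)+O(J+\Delta)$. The planner's cost is at most $c$ times this.

Finally, $t(p,N)$ is at most the planner's expected cost plus $\mathrm EJ+\sum_{i\le N}\gamma_i$. This gives the bound, and Theorem 3.1 gives safety. ∎

## 4. LOWER BOUNDS

A *profile* is a finite list of *phases* $(p_j,n_j)$, each with a rate and a positive real length. A *phase plan* divides each $n_j$ into accepted, rejected and tested amounts $A_j,R_j,Y_j\ge0$. Its cost is $\sum Y_j$. Phase $j$ contributes $p_jA_j$ false positives and $(1-p_j)R_j$ false negatives. The phase plan is *feasible* if, at the end of every phase, each load is at most $\varepsilon_\ell$ times the length so far.

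**LEMMA 4.1.** *Suppose $(\alpha,c)$ is achievable, and fix finitely many profiles. Each can be given a phase plan, called its response, with the following properties.*

1. *Responses agree on common initial segments of profiles.*
2. *On every initial segment, the response costs at most $c$ times any feasible phase plan for that segment.*
3. *Each total load of a response is at most $\alpha\varepsilon_\ell$ times the length of its profile.*

*Proof.* Replace phase $j$ by $\lfloor n_jM\rfloor$ flags of rate $p_j$ and run the monitor. Divide the expected numbers of accepts, rejects and tests in each phase by $M$. Pass to a subsequence of $M\to\infty$ along which all these quantities converge, and let the limits be the responses.

Property 1 holds because the monitor is online. Property 3 follows from safety, since the action on a flag is independent of that flag.

For property 2, spread a feasible phase plan evenly over each phase. Loads grow linearly within phases, so rounding violates the prefix constraints by $O(1)$. By Lemma 3.6, OPT is at most $M$ times the cost of the phase plan, plus $O(1)$. Now apply competitiveness. ∎

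The proof is unchanged if the monitor is told $p_i$ at step $i$. It is also unchanged if each phase begins with a linear ramp of $o(M)$ flags from the previous rate, since the benchmark can test those flags. So the lower bounds do not depend on abrupt changes.

We use one summation fact twice. Suppose $s_1>\cdots>s_k>0$, and $\sum_{i=1}^jY_i\le c\sum_{i=1}^{j-1}n_i$ for every $j\le k$. Multiply the $j$th inequality by $s_j-s_{j+1}$, with $s_{k+1}=0$, and add. This gives
$$\sum_{j=1}^ks_jY_j\le c\sum_{j=2}^ks_jn_{j-1}.\tag{6}$$

### 4.1 One Budget

**THEOREM 4.2.** *Under the test-accept or pooled rule, let $0<\varepsilon<h$ and $c\ge1$. Then $(\alpha,c)$ is achievable if and only if $\alpha\ge\Phi_h(c,\varepsilon)$.*

*Proof.* Sufficiency follows from Lemmas 3.2 and 3.4 and Theorem 3.7.

For necessity, fix a chain $s_1,\ldots,s_k$. Put
$$T_0=1,\qquad T_j=\frac{T_{j-1}}{1-\varepsilon/s_j},\qquad n_j=T_j-T_{j-1},$$
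so that $s_jn_j=\varepsilon T_j$. Consider the profile
$$(0,1),\ (s_1,n_1),\ \ldots,\ (s_k,n_k).$$

On the segment ending with $(s_j,n_j)$, it is feasible to accept the first and last phases and test all the others. This costs $n_1+\cdots+n_{j-1}$, so the response satisfies (6).

An untested flag of rate $s_j$ has load at least $s_j$. Under the pooled rule this is because $s_j\le1/2$. Therefore
$$\alpha\varepsilon T_k\ge\sum_{j=1}^ks_j(n_j-Y_j)\ge\varepsilon\Bigl(\sum_{j=1}^kT_j-c\sum_{j=2}^kT_{j-1}\frac{s_j}{s_{j-1}}\Bigr).$$
Multiplying (1) by $T_j$ gives
$$T_jD_j-T_{j-1}D_{j-1}=T_j-cT_{j-1}s_j/s_{j-1}.$$
So the bracket above equals $T_kD_k$, and $\alpha\ge D_k$. ∎

**COROLLARY 4.3.** *Under the test-accept or pooled rule:*

*(a) $c^*(1,\varepsilon)=h/\varepsilon$ for every $\varepsilon<h$.*

*(b) Fix $\alpha\ge1$ and let $k=\lfloor\alpha\rfloor$. As $\varepsilon\to0$, $c^*(\alpha,\varepsilon)\sim C_\alpha(h/\varepsilon)^{1/k}$, where*
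$$C_\alpha=\sup_{0<u<1}u^{1/k}\Bigl(1-\frac{\alpha-1}{k(1-u)}\Bigr)>0.$$

*(c) Fix $c\ge1$. As $\varepsilon\to0$, $\alpha^*(c,\varepsilon)\sim\kappa(c)\ln(1/\varepsilon)$.*

The proof is a calculation with (1), given in Appendix A. For $1\le\alpha<2$, the constant is $C_\alpha=(1-\sqrt{\alpha-1})^2$.

### 4.2 Separate Budgets

With two budgets, the monitor must also choose which one to spend. The user can then make that choice the wrong one.

**THEOREM 4.4.** *Let the budgets for false positives and false negatives be $\varepsilon_1,\varepsilon_2>0$. If $\sqrt{\varepsilon_1}+\sqrt{\varepsilon_2}\ge1$, some 1-safe monitor makes $o(N)$ tests on drifting users of bounded variation. Otherwise no 1-safe monitor is $c$-competitive for any $c$.*

*Proof.* The function $G(p)=\varepsilon_1/p+\varepsilon_2/(1-p)$ has minimum $(\sqrt{\varepsilon_1}+\sqrt{\varepsilon_2})^2$ on $(0,1)$. If this is at least 1, the rule $a=\min(1,\varepsilon_1/q)$, $r=1-a$ is a feasible planner of cost zero. Then OPT is zero, and Theorem 3.7 applies.

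Otherwise choose $p^-<p<p^+$ in $(0,1)$ with $G(p^\pm)<1$. We build two profiles, one for each $s\in\{p^-,p^+\}$. Both begin with the phases $(0,1)$ and $(p,\min(\varepsilon_1,\varepsilon_2))$. The benchmark accepts the first phase. It rejects the second if $s=p^-$ and accepts it if $s=p^+$. Let $X_1,X_2>0$ be its unused budgets at that point.

The third phase is $(s,n)$, where
$$n=\frac{X_1/s+X_2/(1-s)}{1-G(s)}.$$
The benchmark accepts $(X_1+\varepsilon_1n)/s$ of it and rejects $(X_2+\varepsilon_2n)/(1-s)$. These amounts sum to $n$. So the benchmark makes no tests and exhausts both budgets. The response then makes no tests either.

Weight false positives by $1/s$ and false negatives by $1/(1-s)$. By property 3, the response's weighted load is at most the benchmark's. The first phase contributes zero for the benchmark, and the third contributes $n$ for both.

In the second phase, accepting contributes $p/s$ per unit and rejecting contributes $(1-p)/(1-s)$. The benchmark's action is strictly the cheaper of the two. So the response must reject the whole second phase when $s=p^-$, and accept all of it when $s=p^+$. This contradicts property 1. ∎

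**LEMMA 4.5.** *Suppose $(\alpha,c)$ is achievable with equal separate budgets. Let $\frac12>s_1>\cdots>s_k>0$ and $T=1+2\varepsilon+\sum_j\varepsilon/s_j$. Then*
$$\frac{\alpha T}{1-s_1}\ge k+\frac12-c\sum_{j=2}^k\frac{s_j}{s_{j-1}}.$$

*Proof.* Put $n_j=\varepsilon/s_j$. Take two profiles that begin with $(0,1)$ and $(\frac12,2\varepsilon)$. One continues with the phases $(s_j,n_j)$ and the other with the phases $(1-s_j,n_j)$.

The common segment needs no tests, so the response accepts or rejects an amount at least $\varepsilon$ of the rate-$\frac12$ phase. Suppose it accepts that much, and consider the first profile. In the other case, use the second profile and exchange the two actions after the rate-0 phase.

On the segment ending with $(s_j,n_j)$, it is feasible to accept the first and last phases, reject the rate-$\frac12$ phase, and test the rest. So (6) holds. The bound on false negatives gives
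$$\sum_js_jR_j\le\frac{s_1}{1-s_1}\sum_j(1-s_j)R_j\le\frac{s_1}{1-s_1}\,\alpha\varepsilon T.$$
The bound on false positives now gives
$$\alpha\varepsilon T\ge\frac\varepsilon2+\sum_js_j(n_j-Y_j-R_j)\ge\varepsilon\Bigl(k+\frac12-c\sum_{j=2}^k\frac{s_j}{s_{j-1}}\Bigr)-\frac{s_1}{1-s_1}\,\alpha\varepsilon T.$$
Rearranging proves the lemma. ∎

**THEOREM 4.6.** *With equal separate budgets:*

*(a) The pair $(3/2,1/\varepsilon)$ is achievable. For $\varepsilon<1/4$, every achievable pair has*
$$\alpha\ge\frac32\cdot\frac{1-\sqrt\varepsilon}{1+\sqrt\varepsilon+2\varepsilon}.$$

*(b) Fix an integer $k\ge1$ and $\alpha\in(k+\frac12,k+\frac32)$. As $\varepsilon\to0$, $c^*(\alpha,\varepsilon)=\Theta(\varepsilon^{-1/k})$.*

*(c) Fix $c\ge1$. As $\varepsilon\to0$, $\alpha^*(c,\varepsilon)\sim\kappa(c)\ln(1/\varepsilon)$.*

*Proof.* The upper bounds use Lemma 3.5, (3) and Theorem 3.7. The lower bounds use Lemma 4.5.

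(a) For the upper bound take $\delta=0$ and $c=1/\varepsilon$. For the lower bound take the single rate $s_1=\sqrt\varepsilon$.

(b) The upper bound for $k=1$ follows from (a). For $k\ge2$, take $c=\varepsilon^{-1/k}$ and $\delta=1/c$. The planner's load factor is at most $\frac32+\frac{k-1}{1-\delta}$, which is below $\alpha$ for small $\varepsilon$.

For the lower bound, fix $\sigma\in(0,\frac12)$ with
$$\frac{\alpha(1+(k+2)\sigma)}{1-\sigma}<k+\frac32.$$
Use $k+1$ rates decreasing geometrically from $\sigma$ to $\varepsilon/\sigma$. For small $\varepsilon$ we have $T\le1+(k+2)\sigma$. So $ck(\varepsilon/\sigma^2)^{1/k}$ is at least a positive constant.

(c) Let $\lambda=\ln(1/\varepsilon)$. Taking $\delta=1/\lambda$ gives $\alpha^*\le\kappa(c)\lambda+O(\ln\lambda)$.

For the lower bound, fix $z>\ln c$. Use the rates $s_j=e^{-(j-1)z}/\lambda$ for as long as they are at least $\varepsilon\lambda$. There are $k\sim\lambda/z$ of them, and $\sum_j\varepsilon/s_j=O(1/\lambda)$. Hence $\alpha^*\ge(1-o(1))\lambda(1-ce^{-z})/z$. Take the supremum over $z$. ∎

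### 4.3 An Example for APT

The test-accept algorithm of [9], with budget $\eta$, keeps a ledger $L$ that starts at 0. It tests flag $i$ with probability $\pi_i=1/(1+\eta(i-1)-L)$. When it catches a false flag, it adds $(1-\pi_i)/\pi_i$ to $L$. A catch at step $i$ therefore sets $L=\eta(i-1)$, which erases all savings.

**PROPOSITION 4.7.** *For $\varepsilon\le\eta<1$, this algorithm is not $c$-competitive for any $c$.*

*Proof.* Let $m=\lfloor\varepsilon N/2\rfloor$. Take $N-2m$ flags of rate 0 followed by $2m$ flags of rate 1. Accepting everything is feasible, so $\mathrm{OPT}=0$.

Always $\pi_i\ge1/(1+\eta N)$. So with probability at least $1-e^{-\varepsilon/(2\eta)}-o(1)$, one of the first $m$ false flags is caught. After the first such catch, $n\ge m$ flags remain, and $L$ can grow by at most $\eta(n+1)$.

On a false flag, the conditional probability of acceptance equals the expected growth of $L$. So the conditional expected number of further tests is at least $(1-\eta)m-1=\Omega(N)$. ∎

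## 5. FUTURE WORK AND CONCLUSIONS

We determined the tradeoff between errors and tests against the prefix benchmark of [9], exactly for one budget and asymptotically for two equal budgets. Keeping the factor 4 on drifting users requires an error rate of about $0.27\,\varepsilon\ln(1/\varepsilon)$ as $\varepsilon\to0$, and that rate suffices.

For separate budgets we have not found the exact frontier at fixed $\varepsilon$, and Theorem 4.6(b) omits the boundary values $\alpha=5/2,7/2,\ldots$. We also do not claim that the additive term in Theorem 3.7 is optimal.

## APPENDIX

## A. PROOF OF COROLLARY 4.3

We apply Theorem 4.2 throughout, and write $y_j=cs_j/s_{j-1}$.

**Part (a).** If $c\ge h/\varepsilon$, then $\Phi_h\le1$ by (3) and (4). If $1\le c<h/\varepsilon$, any chain $(h,s)$ with $\varepsilon<s<h/c$ has value greater than 1.

**Part (b).** Since $\alpha-1<k$, we have $C_\alpha>0$.

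For the lower bound, let $c=C(h/\varepsilon)^{1/k}$ with $0<C<C_\alpha$. Choose $u\in(0,1)$ such that
$$1+k(1-u)(1-Cu^{-1/k})>\alpha.$$
Take the geometric chain from $s_1=h$ to $s_{k+1}=\varepsilon/u$. Every $y_j$ equals $Cu^{-1/k}$, and $\varepsilon/s_j\to0$ for $j\le k$. By (1), the value of this chain tends to the left side above. So $(\alpha,c)$ is not achievable for small $\varepsilon$.

For the upper bound, let $c=C_\alpha(h/\varepsilon)^{1/k}$. Suppose some chain has value above $\alpha$, and take a shortest one.

Every bracket $D_{j-1}-y_j$ in this chain is positive. Otherwise $D_j\le1$, and deleting $s_1,\ldots,s_{j-1}$ would not decrease the value. Consequently
$$D_j\le j-\sum_{i=2}^jy_i,\qquad y_j<j-1.$$
The first inequality shows that the chain has at least $k+1$ elements. If it had more, the second would give
$$c^{k+1}\varepsilon/h<y_2\cdots y_{k+2}<(k+1)!,$$
which fails for small $\varepsilon$. So it has exactly $k+1$ elements.

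Put $u=\varepsilon/s_{k+1}$. Then $y_2\cdots y_{k+1}=c^ks_{k+1}/s_1\ge C_\alpha^k/u$. By the inequality of arithmetic and geometric means,
$$D_{k+1}\le1+(1-u)\Bigl(k-\sum_{j=2}^{k+1}y_j\Bigr)\le1+k(1-u)(1-C_\alpha u^{-1/k})\le\alpha.$$
This is a contradiction.

**Part (c).** The upper bound follows from (3) and (4). For the lower bound, fix $z>\ln c$ and take the rates used in the proof of Theorem 4.6(c). For small $\varepsilon$ they form a chain. Recursion (1) gives
$$D_j\ge(1-\varepsilon/s_j)(D_{j-1}+1-ce^{-z}).$$
By induction,
$$D_k\ge k(1-ce^{-z})\prod_{j=2}^k(1-\varepsilon/s_j)=(1-o(1))\,\frac{1-ce^{-z}}{z}\,\ln\frac1\varepsilon.$$
Taking the supremum over $z$ completes the proof. ∎
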